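# Least Favourable Contamination in Stochastic Programming with Recourse

Claude

*Autonomous unpublished manuscript*

For the simple recourse problem with a fixed $(m,n)$-matrix $A$ of rank $n$ and a random right-hand side, we describe the $t$-contaminations that move a linear function $\ell^Tx$ of the optimal solution furthest. The marginal densities are assumed positive and continuous, and $t$ lies below the breakdown point. Except in one extension, there are no first-stage constraints. Three results are obtained:

(i) Some least favourable contamination is a point mass whose coordinates can all be sent to infinity, except for at most $\Lambda(A,\ell)\le n-1$ of them. The invariant $\Lambda$ is explicit and exact for every $A$ and $\ell$: for suitable $t$, costs and normal right-hand sides, every point mass with fewer exceptional coordinates moves $\ell^Tx$ in the wrong direction (Section 2).

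(ii) Pure outliers are least favourable for all data if and only if the component of $\ell$ in the matroid formed by $\ell$ and the rows of $A$ is series-parallel (Section 3).

(iii) Outliers determine the maximal bias of $Ax$ in the maximum norm up to a factor $n\kappa$, where $\kappa$ is the circuit imbalance, and this order is sharp. The maximal bias of one variable is NP-hard to approximate, even for networks with normal right-hand sides (Section 4).

## 1. Introduction

We study the simple recourse problem

$$\text{maximize}\quad f(x;F)=E_F\Big\{c^Tx-\sum_{i=1}^m q_i(a_i^Tx-b_i)^+\Big\}\quad\text{over }x\in\mathscr X,\tag{1}$$

where

- $a_1^T,\dots,a_m^T$ are the rows of a nonrandom matrix $A$ of rank $n$, the vector $c$ is nonrandom, and $Q=\operatorname{diag}\{q_i\}$ is fixed with all $q_i>0$;
- $F$ is the distribution of $b$, with finite mean and with marginal distribution functions $F_i$ whose densities $f_i$ are positive and continuous on the whole line;
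- $\mathscr X=R^n$, unless a polyhedron is mentioned explicitly.

Let $x(F_t)$ be the optimal solution for $F_t=(1-t)F+tG$, where $0<t<1$ and $G$ has a finite mean. It is unique whenever it exists, by strict concavity. Fix a nonzero $\ell\in R^n$, for instance a unit vector or a row of $A$. For a positive diagonal matrix $K$, put

$$d(K)=(A^TKA)^{-1}\ell .$$

Dupačová [5] computed the Gâteaux differential of the solution. If each $G_i$ is smooth near $X_i=a_i^Tx(F)$, her formula reads

$$\ell^T\mathrm dx(F;G-F)=\sum_i q_i\,a_i^Td(K)\,[F_i(X_i)-G_i(X_i)],\qquad K=\operatorname{diag}\{q_if_i(X_i)\}.\tag{2}$$

She then considered distributions $G$ that are extremal for the objective function. We ask instead which $G$ are extremal for the *solution*, at a fixed level $t$.

Call the data $(F,c,t)$ *admissible* if $x(F_t)$ exists for every $G$ and stays bounded as $G$ varies. This is the meaning of "below the breakdown point". For admissible data we use the following terms.

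- $G$ is *least favourable* if it maximizes $\ell^Tx(F_t)$. Minimization is covered by changing the sign of $\ell$.
- A coordinate $u_i$ of a point mass $\delta_u$ is *outlying* if it lies strictly above or strictly below the range of $a_i^Tx(F_t)$ over all $G$. Otherwise it is *inlying*.
- An *outlier* is a point mass with no inlying coordinate.

An outlying coordinate can be sent to infinity without changing the solution.

Expression (2) is always maximized by an outlier. For $m=n=1$ the same is true at every admissible level $t$, as in Huber's theory of monotone estimates of location [13]. This suggests that a stress test needs only gross errors. Three questions arise:

(i) How many inlying coordinates may a least favourable point mass need (Section 2)?

(ii) For which programs is none ever needed (Section 3)?

(iii) How well do outliers measure the maximal bias, and can that bias be computed (Section 4)?

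Later stability theory gives directional derivatives [3], [6] and Lipschitz bounds [17] for solutions, but does not identify the worst contamination. The closest earlier results known to us concern monotone dependence in networks [4], [9], [12]. They contain, for networks, the sufficiency part of the answer to (ii). The exact answer to (i), which covers all matrices for which that monotonicity fails, appears to be new.

## 2. Inlying coordinates

For $\gamma\in[0,1]^m$, define the strictly convex function

$$h_\gamma(x)=(1-t)\sum_iq_iE_F(a_i^Tx-b_i)^++(tA^TQ\gamma-c)^Tx .$$

Call $\gamma_i$ *fractional* if $0<\gamma_i<1$.

**Lemma 1.** Let $\mathscr X$ be $R^n$ or a nonempty polyhedron, and let the data be admissible. Then

a) each $h_\gamma$ has a unique minimizer $x_\gamma$ on $\mathscr X$, and $x_\gamma$ is continuous in $\gamma$;

b) each $x(F_t)$ equals some $x_\gamma$, and for $G=\delta_u$ one can take $\gamma_i\in\{0,1\}$ at every outlying coordinate;

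c) each $x_\gamma$ equals $x(F_t)$ for a point mass whose inlying coordinates correspond exactly to the fractional coordinates of $\gamma$.

**Proof.** The subgradients of $-f(\cdot;F_t)$ at $x$ are the vectors $\nabla h_\gamma(x)$ with

$$P_G(b_i<a_i^Tx)\le\gamma_i\le P_G(b_i\le a_i^Tx),\qquad 1\le i\le m .$$

Hence $x$ is optimal if and only if it minimizes $h_\gamma$ for such a $\gamma$. This gives b).

Applied to outliers, the criterion shows that $h_\gamma$ attains its minimum for every vertex $\gamma$ of the cube. By strict convexity, these functions have bounded level sets on $\mathscr X$. Every $h_\gamma$ is a convex combination of them, so the level sets are bounded uniformly in $\gamma$, and a) follows.

For c), take $u_i$ above the range of $a_i^Tx(F_t)$ if $\gamma_i=0$, below it if $\gamma_i=1$, and $u_i=a_i^Tx_\gamma$ otherwise. The criterion then holds at $x_\gamma$. ∎

Let $\mathscr X=R^n$ and $\tau=t/(1-t)$. The point $x_\gamma$ is the solution of

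$$\sum_iq_ia_i\big[(1-t)F_i(a_i^Tx)+t\gamma_i\big]=c.\tag{1}$$

If $c=A^TQp$ with $t<p_i<1-t$ for all $i$, then the functions $h_\gamma$ and $-f(\cdot;F_t)$ are coercive, the former uniformly in $\gamma$. The data are then admissible, and (1) becomes

$$\sum_iq_ia_i\big[F_i(a_i^Tx)-p_i\big]=\tau A^TQ(p-\gamma).\tag{2}$$

For two points $\gamma,\gamma'$ of the cube, let $K(\gamma,\gamma')$ be the diagonal matrix with entries

$$q_i\int_0^1f_i\big(a_i^T(x_\gamma+\theta(x_{\gamma'}-x_\gamma))\big)\,\mathrm d\theta>0 .$$

It is continuous in $(\gamma,\gamma')$. Subtracting two copies of (1) gives $A^TK(\gamma,\gamma')A(x_{\gamma'}-x_\gamma)=\tau A^TQ(\gamma-\gamma')$. Therefore

$$\ell^T(x_{\gamma'}-x_\gamma)=\tau\sum_iq_i(\gamma_i-\gamma_i')\,a_i^Td\big(K(\gamma,\gamma')\big).\tag{3}$$

Let $\mathscr K$ be the set of positive diagonal $(m,m)$-matrices, which is homeomorphic to $R^m$. A sign vector $\sigma\in\{-1,0,1\}^m$ is a *pattern* if its *cell*

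$$C_\sigma=\{K\in\mathscr K:\ \operatorname{sgn}Ad(K)=\sigma\}$$

is nonempty. Write $L=\{i:\sigma_i=0\}$, let $L^c$ be its complement, and let $r(\cdot)$ denote the rank of a set of rows. Put

$$\lambda(\sigma)=r(L)+r(L^c)-n,\qquad \Lambda(A,\ell)=\max\{\lambda(\sigma):\ \sigma\text{ is a pattern}\}.\tag{4}$$

Thus $\lambda(\sigma)$ is the matroid connectivity of $L$. Since $d(K)\ne0$, we have $r(L)\le n-1$, and so $0\le\Lambda\le\min(n-1,m-n)$.

**Lemma 2.** A sign vector $\sigma$ is a pattern if and only if both sets

$$D_\sigma=\{z:\operatorname{sgn}Az=\sigma\},\qquad V_\sigma=\{v:A^Tv=\ell,\ \operatorname{sgn}v=\sigma\}$$

are nonempty. In that case $C_\sigma$ is homeomorphic to $R^{m-\lambda(\sigma)}$.

**Proof.** The map $K\mapsto\big(d(K),\,KAd(K),\,(k_i)_{i\in L}\big)$ is a homeomorphism of $C_\sigma$ onto $D_\sigma\times V_\sigma\times(0,\infty)^L$. Its inverse is given by $k_i=v_i/(a_i^Tz)$ for $i\notin L$. When nonempty, the three factors are relatively open convex sets of dimensions $n-r(L)$, $m-|L|-r(L^c)$ and $|L|$. ∎

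So $\Lambda$ can be found from finitely many linear feasibility problems.

**Theorem 1.** Let $A$, $Q$ and $\ell$ be as in Section 1, and put $\Lambda=\Lambda(A,\ell)$. Then

a) for all admissible data, some least favourable distribution is a point mass with at most $\Lambda$ inlying coordinates;

b) if $\Lambda\ge1$, then for every sufficiently small $t>0$ there are a vector $c$ and a distribution $F$ with independent normal components such that the data are admissible,
$$\max_G\ell^Tx(F_t)>\ell^Tx(F),$$
and yet every point mass with fewer than $\Lambda$ inlying coordinates gives $\ell^Tx(F_t)<\ell^Tx(F)$;

c) for a nonempty polyhedron $\mathscr X=\{x:Px\le\pi\}$, assertion a) holds with $\Lambda(\tilde A,\ell)$ in place of $\Lambda$, where $\tilde A$ consists of the rows of $A$ and $P$.

**Proof.** a) We use homology and cohomology with coefficients modulo 2, and the following form of Alexander duality [18, Ch. 6]. If $C$ is a closed subset of an $m$-manifold $Y$, then

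$$H_s(Y,Y\setminus C)\cong H_c^{m-s}(C),\tag{5}$$

where $H_c$ is Alexander cohomology with compact supports. Recall that $H_c^j(R^e)=0$ for $j\ne e$.

Among the maximizers of $\ell^Tx_\gamma$, choose $\gamma^*$ with the fewest fractional coordinates. Let $B$ be the set of these coordinates and $s=|B|$. By Lemma 1 it suffices to prove $s\le\Lambda$, so assume $s\ge1$.

Let $\Delta$ be the $s$-dimensional face of the cube that contains $\gamma^*$ in its relative interior. By the choice of $\gamma^*$, no point of its boundary $\partial\Delta$ is a maximizer. Define

$$\Theta:\mathscr K\to R^B,\qquad\Theta(K)=\big(q_ia_i^Td(K)\big)_{i\in B},\qquad \mathscr Z=\Theta^{-1}(0).$$

By (3),

$$\sum_{i\in B}(\gamma_i-\gamma_i^*)\,\Theta_i\big(K(\gamma,\gamma^*)\big)>0\qquad\text{for }\gamma\in\partial\Delta .$$

Hence $\gamma\mapsto K(\gamma,\gamma^*)$ maps $\partial\Delta$ into $\mathscr K\setminus\mathscr Z$. Its composition with $\Theta$ is homotopic in $R^B\setminus\{0\}$, along line segments, to the map $\gamma\mapsto(\gamma_i-\gamma_i^*)_{i\in B}$. That map is a homotopy equivalence, so $\tilde H_{s-1}(\mathscr K\setminus\mathscr Z)\neq0$. As $\mathscr K$ is contractible,

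$$H_s(\mathscr K,\mathscr K\setminus\mathscr Z)\ne0.\tag{6}$$

The set $\mathscr Z$ is the union of the cells whose patterns vanish on $B$. Let $\mathscr Z_j$ be the union of those among them whose patterns have at most $j$ nonzero entries. The sets $\mathscr Z_j$ are closed in $\mathscr K$, with $\mathscr Z_0=\emptyset$ and $\mathscr Z_m=\mathscr Z$. Each difference $\mathscr Z_j\setminus\mathscr Z_{j-1}$ is a finite union of cells, every one of which is open in that difference.

Suppose that no cell has dimension $m-s$. Then Lemma 2 and (5), applied with $Y=\mathscr K\setminus\mathscr Z_{j-1}$, give

$$H_s(\mathscr K\setminus\mathscr Z_{j-1},\mathscr K\setminus\mathscr Z_j)=0\qquad\text{for all }j.$$

The exact sequences of the triples $(\mathscr K,\mathscr K\setminus\mathscr Z_{j-1},\mathscr K\setminus\mathscr Z_j)$ then give $H_s(\mathscr K,\mathscr K\setminus\mathscr Z_j)=0$ by induction on $j$. This contradicts (6). Thus $\lambda(\sigma)=s$ for some pattern, and $s\le\Lambda$.

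b) Fix a pattern $\sigma$ with $\lambda(\sigma)=\Lambda$ and a matrix $K\in C_\sigma$. Put $H=A^TKA$, $d=d(K)$ and

$$U=\{z:a_i^Tz=0\text{ for }i\notin L\},\qquad W=\operatorname{span}\{a_i:i\in L\}.$$

Then $HU\subset W$ and $\dim W-\dim HU=\Lambda$. Let $\Gamma$ be the compact set of points of the cube that have fewer than $\Lambda$ fractional coordinates.

Set $p_i^0=0$ if $\sigma_i=1$, and $p_i^0=1$ if $\sigma_i=-1$. We claim that $p_i^0\in(0,1)$, $i\in L$, can be chosen so that

$$A^TQ(p^0-\gamma)\notin HU\qquad\text{for all }\gamma\in\Gamma.\tag{7}$$

Suppose that this vector lies in $HU$. It is then orthogonal to $d$, so

$$\sum_{i\notin L}q_i(a_i^Td)(p_i^0-\gamma_i)=0.$$

All the terms are nonpositive, whence $\gamma_i=p_i^0$ for $i\notin L$. Consequently

$$\sum_{i\in L}q_ip_i^0a_i\in\sum_{i\in L}q_i\gamma_ia_i+HU.$$

As $\gamma$ runs through $\Gamma$, the right-hand side stays in a finite union of affine subspaces of $W$ of dimension at most $\Lambda-1+\dim HU<\dim W$. Almost every choice of $(p_i^0)_{i\in L}$ avoids this union, which proves the claim.

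Let $\varepsilon=t^{2/3}$ and $p=p^0+\varepsilon\sigma$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define

$$F_i(y)=\Phi\big(\Phi^{-1}(p_i)+y/s_i\big),\qquad c=A^TQp,$$

where $s_i>0$ is chosen so that $q_if_i(0)=k_i$. Then $x(F)=0$. For small $t$ we have $t<p_i<1-t$, so the data are admissible and (2) applies. For $i\in L$, the function $F_i$ does not depend on $t$.

For $i\notin L$, write $\varepsilon=\Phi(-\zeta)$. Since $\varphi(\zeta)\sim\zeta\varepsilon$ as $t\to0$, we have $\zeta/s_i\sim k_i/(q_i\varepsilon)$. Moreover,

$$\frac{f_i(y)}{f_i(0)}=\exp\Big(\frac{\sigma_i\zeta y}{s_i}-\frac{y^2}{2s_i^2}\Big),\qquad f_i'(y)=\frac{\sigma_i\zeta-y/s_i}{s_i}\,f_i(y).$$

Below, $C$ and $c_1,c_2,c_3$ are positive constants independent of $t$. Since $t/\varepsilon\to0$, on any interval $|y|\le Ct$ we obtain, uniformly,

$$q_if_i(y)\to k_i\quad(1\le i\le m),\qquad \sigma_if_i'(y)\ge c_1/\varepsilon\quad(i\notin L).\tag{8}$$

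Substitute $x=\tau z$ in (2) and divide by $\tau$. The left-hand side is the gradient of a convex function of $z$. By (8), it tends to $Hz$ uniformly on bounded sets. Therefore

$$x_\gamma/\tau\to H^{-1}A^TQ(p^0-\gamma)\qquad\text{uniformly in }\gamma.$$

By (7) and the compactness of $\Gamma$, for small $t$,

$$\sum_{i\notin L}(a_i^Tx_\gamma)^2\ge c_2\tau^2\qquad(\gamma\in\Gamma).\tag{9}$$

Put $R_i(y)=F_i(y)-p_i-f_i(0)y$. Multiplying (2) by $d^T$ and using $Hd=\ell$, we get

$$\ell^Tx_\gamma=\tau\sum_{i\notin L}q_i(a_i^Td)(p_i-\gamma_i)-\sum_{i\notin L}q_i(a_i^Td)R_i(a_i^Tx_\gamma).$$

For $i\notin L$ we have $\sigma_i(p_i-\gamma_i)\le\varepsilon$. By (8), also $\sigma_iR_i(y)\ge c_1y^2/(2\varepsilon)$ at $y=a_i^Tx_\gamma$. Together with (9), this gives

$$\ell^Tx_\gamma\le C\tau\varepsilon-c_3\tau^2/\varepsilon\qquad(\gamma\in\Gamma).$$

The two terms have orders $t^{5/3}$ and $t^{4/3}$, so $\ell^Tx_\gamma<0$ for small $t$. By Lemma 1 b), this covers every point mass with fewer than $\Lambda$ inlying coordinates.

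Finally, $x_p=0$ and $K(p,p)=K$. By (3), a small step from $p$ in the direction $-\sigma$ makes $\ell^Tx_\gamma$ positive.

c) Minimize over $R^n$ the function

$$h_\gamma(x)+\eta\sum_l\exp\big((Px-\pi)_l/\eta\big),\qquad\eta>0.$$

If $\eta\to0$ and $\gamma\to\bar\gamma$, these convex functions epi-converge to $h_{\bar\gamma}$ plus the indicator function of $\mathscr X$. The limit has bounded level sets and a unique minimizer. Hence, for small $\eta$, the minimizers exist for all $\gamma$, and they tend to $x_\gamma$ uniformly in $\gamma$ [16, Ch. 7].

Identity (3) holds for these minimizers, with $d$ computed from $\tilde A$. The rows of $P$ only add positive continuous diagonal entries to $K(\gamma,\gamma')$. The proof of a) thus gives, for each small $\eta$, a maximizer $\gamma^\eta$ with at most $\Lambda(\tilde A,\ell)$ fractional coordinates. Any limit point of $\gamma^\eta$ maximizes $\ell^Tx_\gamma$ and satisfies the same bound. ∎

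**Example.** Let $m=2n-1$, $a_i=(1,i,\dots,i^{n-1})^T$ and $\ell=(0,\dots,0,1)^T$. Then $Az$ lists the values of a polynomial with leading coefficient $\ell^Tz$.

The monic polynomial with roots $2,4,\dots,2n-2$ has sign $(-1)^{n-j}$ at $2j-1$. The divided difference at $1,3,\dots,2n-1$ represents $\ell$, and its coefficients have the same signs. By Lemma 2, there is a pattern that vanishes exactly at the even indices. Hence $\Lambda=n-1$. In particular, with only two variables and the three rows $(1,1)$, $(1,2)$, $(1,3)$, it can happen that every outlier lowers $x_2$.

The distribution in b) has to depend on $t$. For fixed $F$ and $c$, formula (1.2) supplies an outlier that raises $\ell^Tx$ once $t$ is small enough. Part c) includes the nonnegativity constraints of [5], but we do not claim that its bound is exact.

## 3. Series-parallel programs

Consider the matroid of linear dependence among $\ell,a_1,\dots,a_m$, and let $M$ be its connected component containing $\ell$. This component has at least two elements, because the rows span $R^n$. It is *series-parallel* if it arises from a two-element circuit by series and parallel extensions. If the rows are the edges of a network and $\ell^Tx$ is the potential difference between two nodes, this means that the edges on simple paths between those nodes form a two-terminal series-parallel network.

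We need two known facts about Crapo's invariant $\beta$.

- If vectors $\ell,a_1,\dots,a_m$ form a connected matroid $M$ of rank $n$, then the hyperplanes $a_i^Tz=0$ cut $\{z\in R^n:\ell^Tz=1\}$ into regions of which exactly $\beta(M)$ are bounded [10].
- A connected matroid with at least two elements has $\beta\ge1$ [2], with equality if and only if it is series-parallel [1].

**Theorem 2.** Let $\mathscr X=R^n$. For given $A$, $Q$ and $\ell$, the following are equivalent:

(i) For all admissible data, some outlier is least favourable.

(ii) For all admissible data with independent normal right-hand sides, some outlier gives $\ell^Tx(F_t)\ge\ell^Tx(F)$.

(iii) $\Lambda(A,\ell)=0$.

(iv) There is only one pattern $\sigma$.

(v) $M$ is series-parallel.

In this case, any outlier that lies above the range where $\sigma_i=1$ and below it where $\sigma_i=-1$ is least favourable, whatever the admissible data.

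**Proof.** Since $G=F$ is allowed, (i) implies (ii). Theorem 1 b) shows that (ii) implies (iii).

Under (iii), every cell is homeomorphic to $R^m$, and so is open in $\mathscr K$ by invariance of domain. As $\mathscr K$ is connected, (iv) follows.

Under (iv), choose a vertex $\gamma'$ with $\gamma_i'=0$ where $\sigma_i=1$ and $\gamma_i'=1$ where $\sigma_i=-1$. For every $\gamma$, all terms in (2.3) are nonnegative. This proves (i) and the last assertion.

It remains to compare (iv) and (v). The span of $M$ and the span of the rows outside $M$ form a direct sum. Hence the identity $\ell=\sum_ik_i(a_i^Td)a_i$, where $d=d(K)$, forces

$$\sum_{a_i\notin M}k_i(a_i^Td)a_i=0.$$

Multiplying by $d^T$ shows that every pattern vanishes outside $M$. We may therefore pass to the span of $M$ and assume that the whole matroid is connected.

Let $\sigma$ have no zero entry, and let $D_\sigma\neq\emptyset$. Then $V_\sigma\ne\emptyset$ if and only if $\ell$ lies in the interior of the cone generated by the vectors $\sigma_ia_i$. By duality of cones, this holds if and only if $D_\sigma\cap\{\ell^Tz=1\}$ is nonempty and bounded. So exactly $\beta(M)$ patterns have no zero entry, and (iv) implies (v).

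Conversely, let $\beta(M)=1$, and let $\sigma$ be the only pattern without zeros. Put

$$N_i(K)=\det(A^TKA)\,a_i^Td(K)=\det(A^TKA+\ell a_i^T)-\det(A^TKA).$$

This polynomial is affine in each $k_j$ and is not identically zero. All the $N_i$ are nonzero on a dense subset of $\mathscr K$, so $\sigma_iN_i\ge0$ on $\mathscr K$. A nonnegative multiaffine function that vanishes at a point of an open box vanishes identically, as one sees by varying one coordinate at a time. Hence $\sigma_iN_i>0$ throughout, which is (iv). ∎

In the series-parallel case, $\sigma$ is obtained from the single linear system with $K=I$. The largest value of $\ell^Tx(F_t)$ is then found by minimizing one convex function $h_{\gamma'}$.

For networks, the constancy of signs in the series-parallel case is Duffin's confluence property [4]. Granot and Veinott [9] derived monotone comparative statics for convex network flows from it, and Hasler and Wang [12] used monotonicity in the worst-case analysis of circuits. The same class of networks characterizes the absence of Braess's paradox [14]. The relation between weighted least squares solutions and bounded regions goes back to work on scaled projections; see [11]. Theorem 2 adds that for every other matrix, outliers can miss even the sign of the largest displacement.

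## 4. Maximal bias

Throughout this section $\mathscr X=R^n$. Although outliers can misjudge an individual decision, they do detect the overall size of the bias. For admissible data put

$$b_{\rm all}=\max_G\|A(x(F_t)-x(F))\|_\infty,$$

and let $b_{\rm out}$ be the same maximum taken over outliers only.

A nonzero vector $Az$ with minimal support is called *elementary*. The *circuit imbalance* $\kappa$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector. It equals 1 when $A$ is totally unimodular [7]. Every vector $Ax$ is a sum of at most $n$ elementary vectors whose nonzero entries agree in sign with those of $Ax$ [15]. We use this decomposition in the way that is customary in proximity theorems (see [7]).

**Theorem 3.** a) For all admissible data, $b_{\rm out}\le b_{\rm all}\le n\kappa\,b_{\rm out}$.

b) For every $n$ divisible by 3 and every $\kappa\ge1$, there is a matrix with $n$ columns and imbalance $\kappa$ for which the supremum of $b_{\rm all}/b_{\rm out}$, over $Q$ and admissible data, is at least $n\kappa/6$.

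**Proof.** a) Translate so that $x(F)=0$, and let $y=Ax_\gamma\ne0$. Some elementary summand $Az$ of $y$ has norm at least $\|y\|_\infty/n$. On its support, $y_i$ has the sign of $a_i^Tz$, and

$$|y_i|\ge|a_i^Tz|\ge\|y\|_\infty/(n\kappa).$$

Choose a vertex $\gamma'$ with $\gamma'_i=0$ where $a_i^Tz>0$ and $\gamma_i'=1$ where $a_i^Tz<0$. By (2.1),

$$\sum_iq_i(a_i^Tz)\big[F_i(a_i^Tx_{\gamma'})-F_i(y_i)\big]=\tau\sum_iq_i(a_i^Tz)(\gamma_i-\gamma_i')\ge0.$$

Thus $(a_i^Tz)(a_i^Tx_{\gamma'}-y_i)\ge0$ for some $i$ in the support. For this $i$ we have $b_{\rm out}\ge|a_i^Tx_{\gamma'}|\ge|y_i|\ge\|y\|_\infty/(n\kappa)$.

b) Let $n=3k$. The variables are $s_j,v_j,w_j$ for $1\le j\le k$, and $s_0=0$. All marginals will be symmetric about zero, with $p_i=1/2$ and $c=A^TQp$.

Fix a small $\varepsilon>0$. Take two symmetric marginals, with finite means and positive continuous densities, such that the corresponding functions $g_1,g_2$ of the form $4(F_i-1/2)$ satisfy

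$$g_1(1)=g_2(1)=1,\qquad g_1(1-\varepsilon)=g_2(\varepsilon)=1/2.$$

Use the following rows:

- $v_j-s_{j-1}$ and $s_j-w_j$, with $q_i=4$ and the first marginal;
- $s_{j-1}-w_j$ and $v_j-s_j$, with $q_i=4$ and the second marginal;
- the bridges $v_j-w_j$, with $q_i=4/\tau$ and a centred normal marginal of standard deviation $\tau^{-2}$;
- the row $\kappa s_k$, with $q_i=\tau$ and a standard normal marginal.

This is an incidence matrix with one row multiplied by $\kappa$, so its imbalance is $\kappa$.

Let $t\to0$ in (2.2). On the left only the first two groups of rows survive. On the right only the bridges survive, with coefficients $J_j=2-4\gamma_i\in[-2,2]$, where $i$ is the index of the $j$th bridge. The limit equation says that the gradient of a strictly convex function vanishes. It is solved by

$$v_j-s_{j-1}=s_j-w_j=g_1^{-1}(J_j/2),\qquad s_{j-1}-w_j=v_j-s_j=g_2^{-1}(J_j/2).$$

The gradients converge locally uniformly, so $x_\gamma$ tends to this solution, uniformly in $\gamma$.

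For outliers, $J_j=\pm2$. The rows of the four groups then have limiting absolute values $1,1,2,0$, so $b_{\rm out}\to2$. For $J_1=\dots=J_k=1$, the last row tends to $\kappa k(1-2\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

The largest first-order effect in (1.2) is found from one linear system. At a fixed level of contamination, the problem is much harder.

**Theorem 4.** Fix a positive integer $C$. It is NP-hard to approximate $\max_Gx_1(F_t)-x_1(F)$ within a factor $2^{n^C}$, even under the following restrictions:

(i) $t=1/4$ and the data are admissible;

(ii) each row of $A$ is a unit vector or a difference of two unit vectors;

(iii) the $b_i$ are independent centred normal variables with integer standard deviations.

**Proof.** Given a graph $(V,E)$ and an integer $1\le k\le|E|$, it is NP-complete to decide whether some cut has at least $k$ edges [8].

Add two nodes $0$ and $1$. Give each node a variable, with $x_0=0$ fixed, so that $n=|V|+1$. Each row will be the difference of the variables at the ends of an edge, and will be of one of two kinds:

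- a *tight* row has standard deviation 1 and weight $\omega_i=2q_i/3$;
- a *loose* row has standard deviation $D$ and weight $\omega_i=-q_i/3$.

The edges of $E$ are loose, with weight $-1$. Join every node of $V$ to both 0 and 1 by tight edges of weight $|E|$. Join 0 to 1 by a loose edge of weight $-(|E||V|-k+\tfrac12)$. These weights determine the $q_i$.

Write $\omega(S)$ for the total weight of the cut $\partial S$. If $S$ separates 0 from 1, then $\omega(S)$ equals $k-\frac12$ minus the number of edges of $E$ in the cut. Every other nontrivial cut has weight at least $|E|\ge1$.

Take $p_i=1/2$ and $c=A^TQp$. The data are admissible and $x(F)=0$. With $\psi_i=2F_i-1$, equation (2.2) reads

$$\sum_iq_ia_i\psi_i(a_i^Tx)=\tfrac13\sum_iq_i\theta_ia_i,\qquad\theta_i=1-2\gamma_i\in[-1,1].\tag{1}$$

Its set of solutions, over all $\theta$, is symmetric about zero. Put $\bar q=\sum_iq_i$.

Order the node values of a solution $x$, including $x_0$. Suppose that two consecutive values differ by $\zeta>2\bar q$, and let $S$ be the set of nodes above the gap. Summing (1) across this cut gives

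$$\sum_{i\in\partial S}q_i\psi_i(|a_i^Tx|)\le\tfrac13\sum_{i\in\partial S}q_i.$$

In this sum $\psi_i\ge1-1/\zeta$ for tight rows and $\psi_i\ge0$ for loose rows. Hence $\omega(S)\le\bar q/\zeta<\frac12$. Therefore $S$ separates 0 from 1 and cuts at least $k$ edges of $E$. Since there are $n$ gaps in all, two conclusions follow:

- every solution satisfies $\|Ax\|_\infty\le|x_1|+2n\bar q$;
- if no cut of $(V,E)$ has $k$ edges, then $\max_Gx_1(F_t)\le2n\bar q$.

Suppose now that such a cut exists. Then $\omega(S)\le-\frac12$ for some $S$ containing 1 but not 0. Let $z$ be the indicator vector of $S$, take $\theta=Az$, and multiply (1) by $z^T$. We have $|\psi_i|\le1$ for tight rows and $|\psi_i(y)|\le|y|/D$ for loose rows. Thus

$$\bar q\,\|Ax\|_\infty/D\ge-\omega(S)\ge\tfrac12.$$

By symmetry and the first conclusion above, $\max_Gx_1(F_t)\ge D/(2\bar q)-2n\bar q$.

Put $\rho=2^{n^C}$ and $D=4n\bar q^2(\rho+2)$, an integer with polynomially many digits. The maximum is at most $2n\bar q$ in one case and at least $2n\bar q(\rho+1)$ in the other. ∎

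A related problem, maximizing potential differences under uncertain loads in gas networks, is also known to be hard [19]. For recourse problems, Theorems 2 and 4 separate series-parallel programs, where one convex problem gives the exact worst case, from general networks, where it cannot even be approximated in polynomial time unless P = NP.
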